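# Metered Active Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

In active covering, a learner must query every positive example in a pool of size $n$, and its excess query cost is essentially the number of queries outside the support of the positives. When the classes overlap, the labels do not show which queries these are. We ask whether the cost can be observed anyway. We show that any learner with worst-case excess cost $\bar c$ on a support yields a *meter* that tracks the cost of every other learner, online, to within $2\bar c+O(\log n)$. Consequently, any $K$ learners can be combined into one whose cost is at most $K+2$ times that of the best, plus $O(K+\log n)$. No geometric assumption is needed, and no factor below $K$ is possible. The meter rehearses learners on fabricated labels. We prove that exponentially many rehearsals are necessary in general, and give a near-linear-time meter for choosing among embeddings. Finally, we determine the price of competing with the best learner on the actual label distribution rather than the worst one on the same support. It is $\Theta(n^{D/(2\beta+D)})$ for $\beta$-smooth overlap in dimension $D$, and $\Theta(n)$ without smoothness.

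## 1. Introduction

Many screening tasks call for finding all the positive examples in an unlabeled pool with few label queries. Jiang & Rostamizadeh (2021) formalized this as *active covering*. They compare a learner with one that knows the support $\mathcal X_+$ of the positives, and call the difference in the number of queries the *excess query cost*. Their Explore-then-Commit learner attains $\widetilde O(n^{(D-1)/D})$ in dimension $D$.

Their experiments compare ten methods, all run in an embedding fixed beforehand, and no method leads on every task. A practitioner has only one pool, and would like to start several methods and favor whichever is wasting least. This raises a basic question: *can a learner observe its own excess query cost?*

The obstacle is that a negative inside $\mathcal X_+$ is free while a negative outside it is not, and the two look the same. Cut a region into very fine cells. In one world, the region lies in $\mathcal X_+$ and each point is positive with probability $1/3$. In another, a random half of the cells lie in $\mathcal X_+$, and their points are positive with probability $2/3$. The labeled data have almost the same law. Yet querying the region is free in the first world and wastes half of the queries in the second. Alternating between learners, or equalizing their numbers of negatives, can therefore have linear excess cost.

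Our answer is that the cost can be observed about as accurately as it can be avoided. Feed a good learner coin flips in place of labels. With probability exponentially small only in its own cost, it sees a plausible transcript and traces out the true support. These *rehearsals* thus define a prior over supports, and a likelihood ratio built from this prior counts the wasted queries of any other learner.

Our contributions are the following.

- In Section 3, we construct the meter and bound its error.
- In Section 4, we use it to combine $K$ arbitrary learners with competitive ratio $K+2$, against a lower bound of $K$. We also show that every method that runs each learner only once can have linear excess cost.
- In Section 5, we find the exact additive rate for competing on the actual label distribution.
- In Section 6, we give an efficient learner that attains the Explore-then-Commit rate of the best of $K$ embeddings, up to a factor $O(K)$.

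All proofs are in the Appendix.

## 2. Active Covering with Overlap

### 2.1 Theoretical Setup

The pool $x_1,\dots,x_n$ is drawn i.i.d. from a distribution $\mu$ on an arbitrary space $\mathcal X$. Our one standing assumption says that positives are nowhere too diluted within their support.

**Assumption 1.** Given the pool, the labels are independent, and $x_i$ is positive with probability $g(x_i)\mathbf 1[x_i\in\mathcal X_+]$. The *purity* $g$ satisfies $g\ge\eta$ for a known $\eta\in(0,1)$.

Assumptions 1–3 of Jiang & Rostamizadeh (2021) imply this lower bound, with $\eta=p\lambda_0/(p\lambda_0+(1-p)\lambda_1)$ in their notation. We write
$$S=\{i:x_i\in\mathcal X_+\},\qquad \kappa=\log\frac1{1-\eta}\ \ge\ \eta .$$

A *learner* is a rule that names an unqueried point, given the pool, a random seed and the labels it has seen. It is defined for every label sequence, until the pool is exhausted.

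### 2.2 Waste and Excess Query Cost

Let $I_t$ be the set of the first $t$ queries, and let $Q$ be the first $t$ for which $I_t$ contains every positive. The excess query cost is $Q-|S|$. The *waste* at time $t$ is $W_t=|I_t\setminus S|$. For a learner $A$ and fixed $(\mu,\mathcal X_+)$, define
$$c(A,g)=\mathbb E\big[Q-|S|\big],\qquad w(A,g)=\mathbb E[W_Q],\qquad \bar c(A)=\sup_{g\ge\eta}c(A,g).$$

The upper bounds of Jiang & Rostamizadeh (2021) are, up to constants, bounds on $\bar c$. Their proofs use a lower bound on the density of positives in $\mathcal X_+$ and an upper bound on the mass just outside it, and both survive a change of purity.

The first lemma lets us pass between waste and excess cost.

**Lemma 1.** Let $U=|S\setminus I_Q|$. Then $\mathbb E[U]\le 1/\eta-1$. Hence $c(A,g)\le w(A,g)\le c(A,g)+1/\eta-1$.

| Task | Upper bound | Lower bound |
|---|---|---|
| Track the waste, given a learner $A$ | error $2\bar c(A)+O(\log n)$ | |
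| Combine $K$ learners | $(K+2)\min_k\bar c(A_k)+O(K+\log n)$ | ratio $K$ |
| Combine two learners, running each once | $n$ | $\Omega(n)$ |
| Compete at the actual $\beta$-smooth purity | $(K+6)\min_k c(A_k,g)+O(K+n^{D/(2\beta+D)})$ | $\Omega(n^{D/(2\beta+D)})$ |
| Choose among $K$ embeddings efficiently | $\widetilde O(Kn^{(d-1)/d})$ | |

**Table 1. Overview of the bounds**, for fixed $\eta$. In the last row, $d$ is the dimension of a good embedding.

## 3. The Meter

A *prior* is a distribution $\pi$ over subsets $H\subseteq[n]$ with $\pi([n])>0$. It may depend on the pool but not on the labels. If $H$ were the support, each query outside $H$ would certainly be negative, whereas a query in the support is negative with probability at most $e^{-\kappa}$. The meter averages this evidence over $H$.

**Definition 1 (Meter).** The reading after $t$ queries is $M_t=\kappa^{-1}\log Z_t$, where
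$$Z_t=\sum_H\pi(H)\,e^{\kappa|I_t\setminus H|}\;\mathbf 1[H\text{ contains every positive in }I_t].$$
The *charge* for the $t$-th query is $M_t-M_{t-1}$, which may be negative.

Note that $M_0=0$. The quality of a prior is measured by
$$\Delta_\pi=-\frac1\kappa\log\sum_{H\supseteq S}\pi(H)\,e^{-\kappa|H\setminus S|}\ \ge0 .$$
This quantity does not involve the labels. It also behaves well under mixing:
$$\pi\ge\alpha\pi'\quad\Longrightarrow\quad\Delta_\pi\le\Delta_{\pi'}+\kappa^{-1}\log(1/\alpha).\tag{1}$$

The next result says that queries in the support are almost free in total, and that the meter misses at most $\Delta_\pi$ of the waste.

**Lemma 2.** The following hold for every learner and every prior.

(a) Each charge is at most $1$.

(b) Suppose that some of the queries in $S$ are marked, each before its label is revealed. Let $V$ be the maximum over $t\ge0$ of the total charge for marked queries up to time $t$. Then $\mathbb P(V\ge v)\le e^{-\kappa v}$, and so $\mathbb E[V]\le1/\kappa$.

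(c) $M_t\ge W_t-\Delta_\pi$ for all $t$.

We now extract a good prior from a good learner.

**Definition 2 (Rehearsal prior).** For a learner $A$ and a reference purity $g_0:\mathcal X\to(0,1)$, let $\pi_{A,g_0}$ be the law of the following set $H$.

1. Fabricate independent labels $Y_i'\sim\mathrm{Bernoulli}(g_0(x_i))$ for the whole pool.
2. Run $A$ on these labels for $\tau$ steps, with $\tau$ uniform on $\{0,\dots,n\}$.
3. Draw uniformly from $\{0,\dots,n\}$ until $0$ appears, and let $R$ be the set of nonzero draws.
4. Let $H$ be the union of $R$ and the points that $A$ queried.

**Lemma 3 (Rehearsal).** Suppose that $g_0\le1-e^{-\kappa_0}$, and let $\pi=\pi_{A,g_0}$. For every purity $g'\ge\eta$,
$$\mathbb E[\Delta_\pi]\le\Big(1+\frac{\kappa_0}\kappa\Big)w(A,g')+\frac n\kappa\int_{\mathcal X_+}\mathrm{kl}(g',g_0)\,d\mu+\frac{2\log(n+1)}{\eta\kappa},$$
where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws.

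Because $\Delta_\pi$ does not involve the labels, $g'$ need not be the true purity. Taking $g'=g_0\equiv\eta$ removes the middle term and answers our question.

**Theorem 1 (The waste is observable).** Suppose that Assumption 1 holds. Let $A$ be any learner, and apply the meter with prior $\pi_{A,\eta}$ to a run of any other learner. Then
$$\mathbb E\Big[\max_{t\le n}|M_t-W_t|\Big]\le2\,\bar c(A)+\frac3\eta+\frac{2\log(n+1)}{\eta^2}.$$

## 4. The Metered Learner

Let $A_1,A_2,\dots$ be finitely or countably many learners, with weights $\alpha_k>0$ summing to $1$. Algorithm 1 runs a single meter and bills each charge to the learner that asked for the query. Each learner sees only the labels that it requested.

> **Algorithm 1: Metered Learner**
>
> **Inputs:** pool, learners $A_k$, weights $\alpha_k$, prior $\pi$, purity bound $\eta$.
>
> Set $b_k\leftarrow0$ for all $k$. While some positive is unqueried:
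>
> 1. Choose $k$ minimizing $(b_k+1)/\alpha_k$, and let $i$ be the next point named by $A_k$.
> 2. If the label of $i$ is not yet known, query it and add the charge to $b_k$.
> 3. Give the label of $i$ to $A_k$.

The error of the meter is paid once, not once per learner. This is because Lemma 2(b) protects each account separately, while Lemma 2(c) is needed only for their sum.

**Lemma 4.** For every prior $\pi$ and every $k$, Algorithm 1, denoted $A^\star$, satisfies
$$c(A^\star,g)\le\frac{c(A_k,g)+2/\eta}{\alpha_k}+\mathbb E[\Delta_\pi].$$

Together with Lemma 3, this gives our main result.

**Theorem 2 (Excess query cost of the Metered Learner).** Suppose that Assumption 1 holds, and take $\pi=\sum_k\alpha_k\pi_{A_k,\eta}$. For every $\mu$, $\mathcal X_+$, $n$ and $k$,
$$\bar c(A^\star)\le\Big(\frac1{\alpha_k}+2\Big)\bar c(A_k)+\frac4{\alpha_k\eta}+\frac{2\log(n+1)}{\eta^2}.$$
In particular, for $K$ learners with equal weights,
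$$\bar c(A^\star)\le(K+2)\min_k\bar c(A_k)+\frac{4K}\eta+\frac{2\log(n+1)}{\eta^2}.$$

There are only countably many programs, so the weights $\alpha_k=1/(k(k+1))$ give the following existence result.

**Corollary 1 (A universal learner).** For each $\eta$ there is one learner $A^\star$ with the following property. For every learner $A$ given by a finite program, there is a constant $a$ such that $\bar c(A^\star)\le a\,(\max\{\bar c(A),0\}+\log(n+1))$ for all $\mu$, $\mathcal X_+$ and $n$.

Thus, whatever rate of order at least $\log n$ an algorithm obtains from the smoothness, convexity or dimension of the support, $A^\star$ obtains it too. It needs no knowledge of that structure and loses no logarithmic factor.

We next show that the ratio $K+2$ is optimal up to the additive $2$.

**Theorem 3 (Lower bound on the ratio).** Fix $K$. For each $n$ there are $K$ learners, a number $u=\Theta(\sqrt n)$, and a family of supports in $[0,1]$ with $\mu$ uniform, such that $\min_k\bar c(A_k)\le u$ on every support in the family, while every learner has $\bar c\ge(K-o(1))u$ on one of them.

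Evaluating a rehearsal prior takes exponentially many simulations, and in general this cannot be avoided. A *black-box combiner* knows the learners only through *calls*. In a call, it submits any pool of size $n$ and any label history, and receives the learner's next query.

**Theorem 4 (Rehearsal is necessary).** Let $\eta=1/4$, let $n$ be sufficiently large, and let $1\le\ell\le n/4$. For every black-box combiner that makes at most $e^{\ell/40}/8$ calls, there are two deterministic learners and a distribution satisfying Assumption 1 such that $\min_k\bar c(A_k)\le\ell+1$, while the combiner has expected excess query cost at least $n/400$.

**Remark 1.** A method that runs each of two learners once makes at most $2n$ calls. Taking $\ell=\lceil40\log(16n)\rceil$, every such method can have linear excess cost when the better learner, and hence Algorithm 1, has cost $O(\log n)$.

## 5. Competing on the Actual Distribution

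Theorem 2 competes with $\bar c(A_k)$. A learner may do much better at the actual purity $g$, because variations of $g$ inside the support can be read for free and may reveal where the rest of the support lies. We now determine the price of competing with $c(A_k,g)$.

In this section $\mathcal X=[0,1]^D$ and $\eta=1/4$. For $\beta>0$, let $\mathcal G_\beta$ be the set of functions $[0,1]^D\to[1/4,3/4]$ with $\beta$-Hölder norm at most $L$. Let $\mathcal G_0$ be the set of all measurable functions with this range. Implicit constants depend on $\beta$, $D$ and $L$.

**Theorem 5 (Upper bound).** For every $\beta\ge0$ and any $K$ learners, there is a prior for which Algorithm 1 with equal weights satisfies
$$c(A^\star,g)\le(K+6)\min_kc(A_k,g)+O\big(K+n^{D/(2\beta+D)}\big)$$
for all $\mu$, all $\mathcal X_+$ and all $g\in\mathcal G_\beta$.

The rate cannot be improved, even with full knowledge of the learners and unlimited computation.

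**Theorem 6 (Lower bound).** Let $\beta\ge0$, and let $L$ and $n$ be sufficiently large. There are two learners and a family of distributions, with $\mu$ uniform and $g\in\mathcal G_\beta$, such that $\min_kc(A_k,g)\le1$ on every member, while every learner has expected excess query cost $\Omega(n^{D/(2\beta+D)})$ on some member.

**Remark 2.** For $\beta=0$, this gives two classes of distributions that can each be covered at cost at most $1$, but whose union costs $\Omega(n)$. So the supremum over purities in Theorem 2 cannot be dropped. The supports in our lower bounds are finite unions of cubes whose size shrinks with $n$.

## 6. Choosing an Embedding

For particular learners, an explicit prior can replace rehearsal. Suppose that we are given embeddings $\phi_k:\mathcal X\to[0,1]^{d_k}$ for $k\le K$. Let $A_k$ be the Explore-then-Commit learner in embedding $k$. It queries $\lceil\log^2n\rceil$ random points, and then always queries the point nearest to a positive it has found (or any point, if it has found none).

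We assume that one unknown embedding is good, and assume nothing about the others.

**Assumption 2.** For some $k$ with $d=d_k\ge2$, we have $\mathcal X_+=\phi_k^{-1}(T)$, where $T\subseteq[0,1]^d$ is compact with finitely many connected components. The law $\nu$ of $\phi_k(x)$ has density at most $a_1$. For some $a_0>0$, all $r\le1$ and all $z\in T$,
$$\nu(B(z,r)\cap T)\ge a_0r^d,\qquad\mathrm{Vol}(B(\partial T,r))\le a_1r .$$

Here $B(\cdot,r)$ denotes the closed $r$-neighborhood. Jiang & Rostamizadeh (2021, Lemma 4) obtain a tube bound of this kind by treating the support as smooth. We assume it directly.

The *tree prior* for embedding $k$ is defined as follows. Halve $[0,1]^{d_k}$ recursively, cycling through the coordinates. Starting from the root, a cell of depth less than $J=\lceil\log_2n\rceil$ is split with probability $1/2$. Every unsplit cell is selected with probability $1/2$, and $H$ consists of the pool points in selected cells.

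**Theorem 7 (Excess query cost with an unknown embedding).** Suppose that Assumptions 1 and 2 hold. With equal weights and the uniform mixture of the $K$ tree priors, Algorithm 1 satisfies
$$\bar c(A^\star)=O\big(K\,n^{(d-1)/d}(\log n)^{1/d}\big),$$
with a constant depending only on $\eta$, $\nu$ and $T$. The meter uses $O(K\log n)$ arithmetic operations per query.

For example, suppose that membership in the support depends on $d$ unknown coordinates out of $D$. Using all $\binom Dd$ projections improves the exponent from $(D-1)/D$ to $(d-1)/d$.

## 7. Related Works

The closest work is that of Jiang & Rostamizadeh (2021), from which we take the problem, the excess query cost and the Explore-then-Commit learner. They analyze individual learners under geometric assumptions. We know of no earlier result on estimating this cost or on combining arbitrary learners under it.

Several other models treat the two labels asymmetrically. Auditing (Sabato et al., 2013) charges for every negative label, and self-directed apple tasting (Devale et al., 2026) charges for mistakes. In both, the cost of a query is visible from its answer. Mansouri et al. (2026) study active learning from positive and unlabeled data. Their feedback corresponds to constant purity, but they count all queries and seek an accurate classifier.

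When costs are visible, sharing a budget among algorithms is classical (Levin, 1973; Fiat et al., 1991; Azar et al., 1993), and Step 1 of Algorithm 1 is a rule of this kind. Balcan et al. (2010) aggregate active learners with respect to total label complexity. In bandits, corralling (Agarwal et al., 2017) and regret balancing (Dann et al., 2024) select among algorithms whose regret is unknown, and a square-root overhead is unavoidable in general (Pacchiano et al., 2020). Those methods run each base algorithm once, so Remark 1 applies to any direct transfer of them to our problem.

The meter is a mixture test supermartingale (Ville, 1939; Robbins, 1970). The change of measure in Lemma 3 and the net in Theorem 5 follow the standard redundancy argument (Yang & Barron, 1999). The idea that a wasted query carries at most $\kappa$ nats parallels capacity per unit cost (Verdú, 1990). The tree prior and its recursion are those of context-tree weighting (Willems et al., 1995). What we add is the construction of a prior from a learner, and the use of the supermartingale's increments as a substitute for an unobserved cost.

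## 8. Conclusion

Although the labels do not display the excess query cost, it can be measured to within about twice the cost of any available learner. This is enough to combine learners almost as well as if their costs were visible.

Three questions remain open. The optimal ratio lies between $K$ and $K+2$. We have not shown that the additive $\log n$ is necessary. Finally, the meter needs a lower bound on the purity, and we do not know whether this can be removed at constant cost.

## References

- Agarwal, A., Luo, H., Neyshabur, B., and Schapire, R. Corralling a band of bandit algorithms. *COLT*, 2017.
- Azar, Y., Broder, A., and Manasse, M. On-line choice of on-line algorithms. *SODA*, 1993.
- Balcan, M.-F., Hanneke, S., and Vaughan, J. W. The true sample complexity of active learning. *Machine Learning*, 2010.
- Dann, C., Gentile, C., and Pacchiano, A. Data-driven online model selection with regret guarantees. *AISTATS*, 2024.
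- Devale, T., Phillips, R., and Ramaswami, A. Self-directed apple tasting. arXiv:2611.06677, 2026.
- Fiat, A., Karp, R., Luby, M., McGeoch, L., Sleator, D., and Young, N. Competitive paging algorithms. *J. Algorithms*, 1991.
- Jiang, H. and Rostamizadeh, A. Active covering. *ICML*, 2021.
- Kolmogorov, A. and Tikhomirov, V. ε-entropy and ε-capacity of sets in function spaces. *AMS Translations*, 1961.
- Levin, L. Universal sequential search problems. *Problems of Information Transmission*, 1973.
- Mansouri, F., Zilles, S., and Ben-David, S. Active learning from positive and unlabeled examples. arXiv:2602.02081, 2026.
- Pacchiano, A., Phan, M., Abbasi-Yadkori, Y., Rao, A., Zimmert, J., Lattimore, T., and Szepesvári, C. Model selection in contextual stochastic bandit problems. *NeurIPS*, 2020.
- Robbins, H. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 1970.
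- Sabato, S., Sarwate, A., and Srebro, N. Auditing: active learning with outcome-dependent query costs. *NIPS*, 2013.
- Verdú, S. On channel capacity per unit cost. *IEEE Trans. Inf. Theory*, 1990.
- Ville, J. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
- Willems, F., Shtarkov, Y., and Tjalkens, T. The context-tree weighting method: basic properties. *IEEE Trans. Inf. Theory*, 1995.
- Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

# Appendix

## A. Proofs

We use the following consequence of Assumption 1 throughout. Given the pool, all seeds and the labels queried so far, a newly queried point of $S$ is negative with probability at most $e^{-\kappa}$.

### A.1 Proofs for Section 2

**Proof of Lemma 1.** Condition on the pool, and let the learner run until the pool is exhausted. For $1\le j\le|S|$, we have $U\ge j$ exactly when the last $j$ points of $S$ to be queried are all negative. Since $|S|$ is fixed, whether a query is among these $j$ is determined before its label is revealed. So this event has probability at most $(1-\eta)^j$. Summing over $j$ gives $\mathbb E[U]\le1/\eta-1$. Finally, $Q-|S|=W_Q-U$. ∎

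### A.2 Proofs for Section 3

**Proof of Lemma 2.** We have $Z_t\ge\pi([n])>0$. Let $i$ be the $t$-th query, and let $\rho$ be the fraction of $Z_{t-1}$ contributed by sets $H\not\ni i$. Then
$$\frac{Z_t}{Z_{t-1}}=\begin{cases}1-\rho&\text{if $i$ is positive,}\\1-\rho+\rho e^\kappa&\text{if $i$ is negative.}\end{cases}$$
Both values are at most $e^\kappa$, which proves (a).

If $i\in S$, the conditional mean of this ratio is at most $1-\rho+\rho e^\kappa e^{-\kappa}=1$. Hence the product of the ratios over the marked queries is a nonnegative supermartingale starting at $1$. By Ville's inequality, such a process ever reaches $e^{\kappa v}$ with probability at most $e^{-\kappa v}$. This proves (b).

Every $H\supseteq S$ contains all the positives and satisfies $|I_t\setminus H|\ge W_t-|H\setminus S|$. Keeping only these terms gives $Z_t\ge e^{\kappa W_t-\kappa\Delta_\pi}$, which is (c). ∎

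**Proof of Lemma 3.** Fix the pool and, for now, the seed of $A$. Extend each $y\in\{0,1\}^S$ by zeros to a labeling of the pool, and let $I(y)$ be the set that $A$ has queried when it has found all the positives of this labeling. Put $W(y)=|I(y)\setminus S|$ and $U(y)=|S\setminus I(y)|$. Let $p(y)$ and $q(y)$ be the probabilities of $y$ under the purities $g'$ and $g_0$ respectively.

In Definition 2, let $E_y$ be the event that

- $Y'$ equals $y$ on $S$ and is zero on $I(y)\setminus S$,
- $\tau=|I(y)|$, and
- $R=S\setminus I(y)$.

These events are disjoint for different $y$, and
$$\mathbb P(E_y)\ge q(y)\,e^{-\kappa_0W(y)}\cdot(n+1)^{-1}\cdot(n+1)^{-U(y)-1}.$$
On $E_y$, the rehearsal sees the same labels as the run on $y$, so it queries exactly $I(y)$. Thus $H=S\cup I(y)$ and $|H\setminus S|=W(y)$.

Let $\mathbb E'$ denote expectation over the seed and $y\sim p$. Summing over the $y$ with $p(y)>0$ and averaging over the seed gives
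$$e^{-\kappa\Delta_\pi}\ge\mathbb E'\Big[\frac{q(y)}{p(y)}\,e^{-(\kappa+\kappa_0)W(y)}(n+1)^{-U(y)-2}\Big].$$
By Jensen's inequality,
$$\kappa\Delta_\pi\le(\kappa+\kappa_0)\,\mathbb E'[W(y)]+\sum_{i\in S}\mathrm{kl}(g'(x_i),g_0(x_i))+\big(2+\mathbb E'[U(y)]\big)\log(n+1).$$
Average over the pool, and use $2+\mathbb E[U]\le1+1/\eta\le2/\eta$ from Lemma 1. ∎

**Proof of Theorem 1.** Apply Lemma 3 with $g'=g_0\equiv\eta$ and $\kappa_0=\kappa$. By Lemma 1,
$$\mathbb E[\Delta_{\pi_{A,\eta}}]\le2\bar c(A)+\frac2\eta+\frac{2\log(n+1)}{\eta^2}.\tag{2}$$
Mark all the queries in $S$. Lemma 2 gives $W_t-\Delta_\pi\le M_t\le W_t+V$ for all $t$. The error is therefore at most $\Delta_\pi+V$, and $\mathbb E[V]\le1/\eta$. ∎

### A.3 Proofs for Section 4

**Proof of Lemma 4.** The minimizer in Step 1 exists because only finitely many accounts are nonzero and, if there are infinitely many learners, $\alpha_j\to0$.

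Fix $k$. Let $W^{(k)}$ be the final waste of $A_k$ when it is run alone with the same pool, labels and seed. Mark the queries of Algorithm 1 that lie in $S$ and are billed to $A_k$, and let $V$ be as in Lemma 2(b). Set
$$\Lambda=(W^{(k)}+V+1)/\alpha_k .$$

At the start of any iteration, some positive is unqueried, so $A_k$ has not yet named all the positives. It has therefore named at most $W^{(k)}$ points outside $S$. By Lemma 2(a) and the definition of $V$, we have $b_k\le W^{(k)}+V$.

Hence the learner $j$ chosen in that iteration has $b_j+1\le\alpha_j\Lambda$. After its charge is added, $b_j\le\alpha_j\Lambda$. This inequality also holds initially, so it holds for all $j$ at all times. Only the finitely many learners with $\alpha_j\ge1/\Lambda$ are ever chosen, each at most $n$ times, so the loop ends.

The accounts sum to the reading of the meter. By Lemma 2(c),
$$W_Q\le M_Q+\Delta_\pi=\sum_jb_j+\Delta_\pi\le\Lambda+\Delta_\pi .$$
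Lemmas 1 and 2(b) give $\mathbb E[W^{(k)}+V+1]\le c(A_k,g)+2/\eta$, and the claim follows. ∎

**Proof of Theorem 2.** Put $a=1/\alpha_k\ge1$. By Lemma 4, (1) and (2), for every purity $g$,
$$c(A^\star,g)\le(a+2)\,\bar c(A_k)+\frac{2a+2+\log a}\eta+\frac{2\log(n+1)}{\eta^2}.$$
It remains to note that $2a+2+\log a\le4a$. ∎

**Proof of Theorem 3.** Divide $[0,1]$ into $K$ equal intervals, and further into $N=K\lceil n^{3/2}\rceil$ equal cells. The supports are the single cells. The learner $A_k$ first queries the $k$-th interval in random order.

Suppose that the support lies in the $k$-th interval. For any purity, each point wasted by $A_k$ lies in that interval and precedes a point of $S$. Counting ordered pairs gives $\bar c(A_k)\le u:=n^2/(2NK)$.

Now take any learner, a uniformly random cell as the support, and $g\equiv1$, so that $U=0$. Let $O$ be the number of cells that contain pool points. Order these cells by when the learner would first visit them if every answer were negative. If the support is the $j$-th of them, the waste is at least $j-1$. The expected cost is therefore at least $\mathbb E[O(O-1)]/(2N)$. Since $\mathbb E[O]\ge n-n^2/(2N)=(1-o(1))n$, Jensen's inequality shows that this is at least $(1-o(1))Ku$. ∎

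In the proofs of Theorems 4 and 6, we let the learner make $t$ queries whether or not it has finished, and use
$$W_Q\ge W_t-t\cdot\mathbf 1[\text{the pool has fewer than $t$ positives}].\tag{3}$$

**Proof of Theorem 4.** Let $\mu$ be uniform on $[0,1]$. Cut each of its halves $B_1,B_2$ into $n^3$ equal *grains*. Two pool points share a grain with probability at most $1/(4n)$. For $j=1,2$, draw the following sets independently:

- a *lock* $L_j$, which contains each grain of $B_j$ independently with probability $\ell/n$;
- a *pattern* $G_j$, which contains each grain of $B_{3-j}$ independently with probability $1/2$.

The learner $A_j$ first queries the points of $B_j$ in index order. It *opens* if the positives found there occupy at least $n/20$ grains, none of them in $L_j$. If it opens, it next queries the points of $G_j$. In either case, it finishes in index order.

Choose $k\in\{1,2\}$ uniformly and set $\mathcal X_+=(B_k\setminus L_k)\cup G_k$. Let the purity be $1/(3(1-\ell/n))$ on $B_k$ and $2/3$ on $B_{3-k}$. Averaged over these choices, each point is positive with probability $1/3$.

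*The learner $A_k$ is good.* By a Chernoff bound, $\mu(L_k)\le\ell/n\le1/4$ with probability $1-o(1)$. Fix such an outcome and any purity at least $1/4$. The number of positives in $B_k$ dominates $\mathrm{Bin}(n,1/16)$, and none lies in $L_k$. So $A_k$ opens with probability at least $1-1/n$, and it then wastes only the points in $L_k$. Hence $\bar c(A_k)\le\ell+1$.

*The combiner is not.* Let $t=\lfloor n/40\rfloor$, and condition on a pool with no shared grain. Consider an ideal run in which every call is answered as if the learner did not open. These answers do not depend on the locks or patterns.

For either $k$, the labels are i.i.d. $\mathrm{Bernoulli}(1/3)$, so the ideal run is independent of $k$. Moreover, whether a grain containing no queried point belongs to a lock or pattern is independent of $k$ and of the run so far. Thus each query lies in $B_{3-k}$ with probability $1/2$, and then lies outside $G_k$ with probability $1/2$. This gives $\mathbb E[W_t]\ge t/4$ in the ideal run.

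Up to the $t$-th query, the real run departs from the ideal one only if some call opens a learner $A_j$. Such a call exhibits at least $n/20$ grains of $B_j$ outside $L_j$, of which at least $n/40$ contain no queried point. Each call of the ideal run does this with probability at most $(1-\ell/n)^{n/40}\le e^{-\ell/40}$. So the two runs differ with probability at most $1/8$, and $\mathbb E[W_t]\ge t/8$ in the real run.

Shared grains, the event $\mu(L_k)>\ell/n$, and having fewer than $t$ positives each have probability $o(1)$. Since $W_t\le t$, (3) and Lemma 1 give an outcome of $k$, the locks and the patterns with $\mu(L_k)\le\ell/n$ and expected excess cost at least $t/8-o(n)\ge n/400$. ∎

### A.4 Proofs for Section 5

**Proof of Theorem 5.** The claim is trivial for $\beta=0$, since costs lie between $-3$ and $n$. For $\beta>0$, the class $\mathcal G_\beta$ contains a sup-norm $\epsilon$-net of size $\exp(O(\epsilon^{-D/\beta}))$ (Kolmogorov & Tikhomirov, 1961). Take $\epsilon=n^{-\beta/(2\beta+D)}$, and let $\pi$ be the uniform mixture of the priors $\pi_{A_k,g_0}$ over all $k$ and all $g_0$ in the net.

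Given $g$, choose $g_0$ in the net within $\epsilon$ of it. Then
$$\mathrm{kl}(g,g_0)\le\frac{(g-g_0)^2}{g_0(1-g_0)}\le\frac{16}3\epsilon^2 .$$
Apply Lemma 3 with $g'=g$, $\kappa=\log(4/3)$ and $\kappa_0=\log4$, so that $1+\kappa_0/\kappa<6$. By (1), for every $k$,
$$\mathbb E[\Delta_\pi]\le6\,w(A_k,g)+O\big(n\epsilon^2+\epsilon^{-D/\beta}+\log K+\log n\big).$$
Lemmas 1 and 4 complete the proof. ∎

**Proof of Theorem 6.** The purity on one block will encode the support on another. Let $B_1=[0,1/3]^D$ and $B_2=[2/3,1]^D$, and put
$$m=\lceil n^{1/(2\beta+D)}\rceil,\qquad r=m^D,\qquad\sigma=m^{-\beta}/24,\qquad t=\lfloor ar\rfloor,$$
where $a>0$ is a small constant depending on $\beta$ and $D$. Divide each block into $r$ equal cubes and, separately, into $N=n^{3D}$ equal cubical grains. Two pool points share a grain with probability at most $1/n$.

Fix a nonzero smooth bump $\psi:[0,1]^D\to[0,1]$ that vanishes near the boundary, and place a rescaled copy $\psi_v$ in each of the $2r$ cubes. Fix smooth functions $\chi_k:[0,1]^D\to[1,2]$ equal to $1$ on $B_k$ and to $2$ on $B_{3-k}$.

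*A code.* There is a list of $4^t$ words in $\{\pm1\}^{r+N}$ such that:

(i) any two words differ in at least $r/4$ of the first $r$ coordinates;

(ii) every sign pattern on any $j\le t$ coordinates is matched by at least a $2^{-j-1}$ fraction of the words.

To see this, draw the words independently and uniformly. By Hoeffding's inequality, (i) fails with probability at most $16^te^{-r/8}$, which is $o(1)$ for small $a$. It suffices to check (ii) for $j=t$. By a Chernoff bound, it fails with probability at most $(2(r+N))^t\exp(-2^t/8)$. This is $o(1)$ because $t$ grows polynomially in $n$.

*The family.* A member is specified by $k\in\{1,2\}$, a word $z$ in the list, and decoy signs in $\{\pm1\}^r$. The support consists of $B_k$ and those grains of $B_{3-k}$ whose entry among the last $N$ coordinates of $z$ is $+1$. The purity is
$$g=\chi_k\cdot\Big(\frac13+\sigma\sum_vs_v\psi_v\Big),$$
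where the signs $s_v$ are the first $r$ coordinates of $z$ on $B_k$, and the decoy signs on $B_{3-k}$. This function takes values in $[7/24,3/4]$. For $\beta>0$, its Hölder norm is bounded in terms of $\beta$ and $D$. So $g\in\mathcal G_\beta$ when $L$ is large.

*The two learners.* The learner $A_k$ queries all of $B_k$ and estimates $z$ by maximum likelihood from those labels. It then queries the grains selected by the estimate, and finally the rest of the pool. If the estimate is correct, nothing is wasted.

By (i), the purities of two distinct words satisfy $\int_{B_k}(g-g')^2\ge3^{-D}\sigma^2\|\psi\|_2^2$. The Hellinger affinity of $\mathrm{Bernoulli}(g)$ and $\mathrm{Bernoulli}(g')$ is at most $1-(g-g')^2/2$. Apply Markov's inequality to the square root of the likelihood ratio. A given wrong word is then at least as likely as the true one with probability at most
$$\exp\big(-n3^{-D}\sigma^2\|\psi\|_2^2/2\big)\le e^{-a'r},$$
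where $a'>0$ does not depend on $a$. Hence $c(A_k,g)\le n4^te^{-a'r}\le1$ for small $a$ and large $n$.

*Any learner.* Choose $k$, $z$ and the decoy signs uniformly, and condition on a pool with no shared grain. Generate the labels from independent uniform variables $\xi_i$, making $i\in S$ positive when $\xi_i\le g(x_i)$.

With everything but $z$ fixed, each query reads at most one coordinate of $z$: a cube sign in $B_k$, or a grain entry in $B_{3-k}$. So $W_t$ is computed by a decision tree of depth at most $t$ on $z$. By (ii), each leaf has at least half the probability that it has when $z$ is uniform on all of $\{\pm1\}^{r+N}$. Writing $\widetilde{\mathbb E}$ for that model, we get $\mathbb E[W_t]\ge\frac12\widetilde{\mathbb E}[W_t]$.

In the uniform model, all $2r$ cube signs are uniform. Given these signs, the labels in both blocks are independent with means $\frac13+\sigma\sum_vs_v\psi_v(x_i)$, because the factor $2$ in $\chi_k$ cancels the probability $1/2$ that a grain is present. The labels are therefore independent of $k$, and each query lies outside $B_k$ with probability at least $1/2$. Such a query lies either outside both blocks or in a grain whose entry is still unread, so it is wasted with probability at least $1/2$. Thus $\widetilde{\mathbb E}[W_t]\ge t/4$.

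Finally, the number of positives dominates $\mathrm{Bin}(n,3^{-D}/4)$. Since $r\le2^Dn$, we have $t\le3^{-D}n/8$ for small $a$, so there are fewer than $t$ positives with probability $o(1)$. By (3) and Lemma 1, the average excess cost over the family is at least $t/8-o(t)=\Omega(n^{D/(2\beta+D)})$. ∎

### A.5 Proofs for Section 6

**Proof of Theorem 7.** We work in the good embedding and bound the two terms of Lemma 4.

*The learner.* This step follows the argument of Jiang & Rostamizadeh (2021). Let $\epsilon=(2\log n/(\eta a_0n))^{1/d}$. For large $n$, a maximal $\epsilon$-separated subset of $T$ has at most $n$ points. The $\epsilon$-ball around each of them contains no positive with probability at most $n^{-2}$. So, with probability at least $1-1/n$, every point of $T$ is within $2\epsilon$ of a positive. Each component of $T$ has positive mass, so with probability $1-O(1/n)$ the initial sample contains a positive from each component.

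Suppose that both events hold. Any two points of a component are joined by a chain in that component with steps at most $\epsilon$. Hence any two of its positives are joined by a chain of positives with steps at most $5\epsilon$. While some positive remains unqueried, there is therefore one within $5\epsilon$ of a positive already found. So every wasted greedy query lies in $B(\partial T,5\epsilon)$, and
$$\bar c(A_k)\le\lceil\log^2n\rceil+5a_1^2n\epsilon+O(1)=O\big(n^{(d-1)/d}(\log n)^{1/d}\big).$$

*The prior.* Consider the tree that splits exactly the cells meeting $\partial T$, down to depth $J$, and selects the leaves meeting $T$. Its set $H$ contains $S$.

A cell of depth $j$ has volume $2^{-j}$ and diameter $O(2^{-j/d})$. By the tube bound, $O(2^{j(d-1)/d})$ such cells meet $\partial T$. The tree thus has $N=O(n^{(d-1)/d})$ nodes, and its prior probability, including the selection, is at least $4^{-N}$.

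A selected leaf that is not contained in $T$ meets $\partial T$, so it has depth $J$. This gives $\mathbb E|H\setminus S|=O(n2^{-J/d})$, and hence
$$\mathbb E[\Delta_\pi]\le\mathbb E|H\setminus S|+\frac{N\log4+\log K}\kappa=O\big(n^{(d-1)/d}+\log K\big).$$
Lemma 4 now gives the stated bound.

*Computation.* For a cell $v$ containing $n_v$ queried points, let
$$F_v=\tfrac12+\tfrac12e^{\kappa n_v}\,\mathbf 1[\text{no queried point of $v$ is positive}].$$
Set $Z_v=F_v$ at depth $J$. At smaller depths, set $Z_v=\frac12F_v+\frac12Z_{v0}Z_{v1}$, where $v0$ and $v1$ are the children of $v$. By induction on the depth, $Z_t$ is the average of the $K$ root values. Cells containing no queried point have $Z_v=1$, and each query changes one root-to-leaf path in each tree. ∎
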